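# Lifting MAP Relaxations at Their Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations of MAP inference are often very large and very redundant. Lifting removes the redundancy by tying variables together without changing the optimum. Mladenov, Globerson and Kersting showed that a k-local linear program (LP) can be lifted by the k-dimensional Weisfeiler-Lehman algorithm (k-WL). We show that the governing parameter is the treewidth w of the rules that generate the program. It is at most k−1 for a k-local LP, and it can stay constant while the rules grow arbitrarily long. Every linear, convex or semidefinite program generated by rules of width w is lifted exactly by w-WL. On n vertices, the lifted program, of size L, is built in time $O(n^{w+1}\log n+L)$ without forming the ground program. A second algorithm reproduces ground color passing from any arithmetic circuit that counts groundings, and so benefits from fast matrix multiplication. Finally, we prove that the dimension is optimal. It is exactly k for level k of Sherali-Adams, exactly 3t−1 for level t of Lasserre, and exactly the clause treewidth for Markov logic networks.

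## 1 Introduction

Large probabilistic models are usually generated from a few templates, so many of their variables play identical roles. Lifted inference handles each group of such variables once [1]. This matters most for relational models, where one rule with v logical variables over n objects creates $n^v$ factors. Lifted belief propagation [2, 3] finds the groups by passing colors through the factor graph. For convex relaxations of the MAP problem, the same idea yields a smaller program with exactly the same optimum.

There are two ways of finding the groups. The first works on the ground program. Color refinement lifts any LP [4], in time quasilinear in the number of nonzero coefficients [5]. There are now related reductions for quadratic programs [6], differentiable convex programs [7], reflection symmetries [8] and semidefinite programs [9, 10]. These methods compress well, but they read the ground program, however small the result turns out to be.

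The second way works on the structure from which the program is generated. Automorphisms can be used for this [11, 12], but they miss the fractional symmetries that color refinement sees. Mladenov, Globerson and Kersting [13], building on Atserias and Maneva [14], proved that a k-local LP is lifted by running k-WL on the underlying graph. This takes time $O(n^{k+1}\log n)$. They deduced that level k of the Sherali-Adams hierarchy is lifted by (k+1)-WL, and that the LP of a Markov logic network (MLN) with v logical variables per clause is lifted by (v+1)-WL. In both ways, therefore, the cost of finding fractional symmetries grows exponentially with the length of the rules.

We remove this dependence. Theorem 1 lifts every program generated by rules of treewidth w using w-WL, in time $O(n^{w+1}\log n)$ plus the size of the output. It contains the main theorem of [13], with one dimension less. For a chain rule of any fixed length v, it replaces the $n^{v+2}$ of [13] and the $n^v$ of ground methods by $n^3$, up to a logarithm and the output size. Theorem 2 computes the very partition that ground color passing would find, again without grounding. For Ising models tightened by clusters of size k, it needs roughly $n^{0.8k}$ time per class of the output, although there are $n^k$ clusters. Theorems 3 and 4 show that our dimensions cannot be lowered, for any level of the Sherali-Adams and Lasserre hierarchies or for any shape of clause.

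Several earlier results come close to parts of this. Barto, Butti and Dalmau [15] relate Sherali-Adams feasibility to WL equivalence level by level, and our upper bound for that hierarchy is essentially implicit in [5, 15]. Dawar and Wang [16] show that dimension O(t) determines the value of level t of Lasserre. Roberson and Seppelt [17] found the tight factor 3 for relaxations of graph isomorphism, and Theorem 3 is a counterpart for optimization. Tree decompositions have been used to count homomorphisms from WL colors [18] and to count satisfied groundings [19], and color classes have been used to index acyclic queries [20]. Capelli et al. [21] factorize LPs whose constraints see the answers of a query only through sums. Our programs may have separate variables and constraints for every grounding, as MAP relaxations do.

## 2 Background

We first describe the relaxations, then the colorings, and then the class of programs to be lifted.

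### 2.1 MAP Inference and Its Relaxations

MAP inference in an Ising model maximizes $\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i$ over $x\in\{0,1\}^V$. All polynomials below are reduced by $x_i^2=x_i$. A *literal* is $x_i$ or $1-x_i$.

Let $s,t\ge0$ and $s+2t\ge2$. The relaxation MAP(s,t) ranges over linear functionals $\tilde E$ on polynomials of degree at most $s+2t$ such that

$$\tilde E[1]=1,\qquad \tilde E[\ell q^2]\ge0 \tag{1}$$

for every product $\ell$ of at most s literals and every polynomial q of degree at most t. It maximizes $\sum\theta_{ij}\mu_{ij}+\sum\theta_i\mu_i$, where $\mu_i=\tilde E[x_i]$ and $\mu_{ij}=\tilde E[x_ix_j]$.

Thus MAP(k+1,0) is level k of Sherali-Adams in the numbering of [13], and MAP(0,t) is level t of Lasserre. We also consider the *k-cluster LP*, in the style of [22]. It asks for a distribution on every set of k variables that agrees with the $\mu_i$ and $\mu_{ij}$.

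### 2.2 Weisfeiler-Lehman Colorings

A *colored graph* G has n vertices V and a color on every ordered pair. Vertex colors sit on the diagonal, and non-edges have a color too. For an Ising model the colors are the parameters θ. The *atomic type* of a tuple records its length, which of its entries are equal, and the colors of all pairs of entries.

For $w\ge1$, let $\chi_w$ color the tuples of length at most w+1 by their types in counting logic with w+1 variables. On w-tuples this is the stable w-WL coloring [23]. Shorter tuples are colored by repeating an entry. The color of a (w+1)-tuple is given by its atomic type and the colors of its w-subtuples. Hence $\chi_w$ can be computed in time $O(n^{w+1}\log n)$ [24]. We use four standard properties. The last is the bijective pebble game [25].

- **(W1)** The color of $\mathbf u$ determines its atomic type.
- **(W2)** It determines the color of $\mathbf u\circ\pi=(u_{\pi(1)},\dots,u_{\pi(i)})$ for every index map π with $i\le w+1$.
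- **(W3)** If $|\mathbf u|\le w$, it determines the multiset of colors of the extensions $\mathbf ug$, $g\in V$.
- **(W4)** Let ∼ be a relation on tuples of length at most w+1 that preserves atomic types and is closed under deleting the same position on both sides. Suppose that whenever $\mathbf u\sim\mathbf u'$ and $|\mathbf u|\le w$, some bijection $g\mapsto g'$ of V satisfies $\mathbf ug\sim\mathbf u'g'$ for all g. Then related tuples have equal colors.

### 2.3 Programs Generated by Rules

In a *basic k-local* LP [13, 14], the rows and columns are indexed by $V^k$. The entry $A_{\mathbf{uv}}$ depends only on the atomic type of $\mathbf{uv}$, and it vanishes if $\mathbf{uv}$ has more than k distinct entries. The entries $b_{\mathbf u}$ and $c_{\mathbf v}$ also depend only on atomic types. A *k-local* LP is a union of basic ones. We work with a wider class.

**Definition 1** *A rule program has finitely many names and finitely many rules.*

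- *A name p of arity a gives the ground atoms $p(\mathbf u)$, $\mathbf u\in V^a$. Depending on the name, these atoms are real variables, rows, or tests, which serve only to inspect G. One row of arity zero is the objective.*
- *A rule has logical variables $X_1,\dots,X_v$ and atoms $p_1(\mathbf X_1),\dots,p_m(\mathbf X_m)$, where each $\mathbf X_j$ is a tuple of logical variables. It also has a fixed number of private variables and private rows.*
- *A grounding h of the rule assigns vertices to the logical variables. It has the ground atoms $h_j=p_j(h(\mathbf X_j))$ and its own copies of the private variables and rows. To each of its rows it adds a convex function of its variables. These functions are determined by the rule and the atomic types of $h(\mathbf X_1),\dots,h(\mathbf X_m)$.*

*The ground program minimizes the objective subject to every other row being at most zero.*

**Definition 2** *A rule program may also contain semidefinite blocks. A block of shape (s,t) has variables $Y(\mathbf a,\mathbf b,\mathbf c)$ for $\mathbf a\in V^s$ and $\mathbf b,\mathbf c\in V^{\le t}=V^0\cup\dots\cup V^t$, with one name for each pair of lengths. It requires every matrix $Y(\mathbf a,\cdot,\cdot)$ to be symmetric positive semidefinite. For all choices of lengths, the block comes with two rules that contribute to no row:*

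- *the transposition rule, with atoms $Y(\mathbf a,\mathbf b,\mathbf c),\ Y(\mathbf a,\mathbf c,\mathbf b)$;*
- *the triangle rule, with atoms $Y(\mathbf a,\mathbf b,\mathbf c),\ Y(\mathbf a,\mathbf c,\mathbf d),\ Y(\mathbf a,\mathbf b,\mathbf d)$.*

A *tree decomposition* of a rule is a tree of sets of logical variables, called bags. Each atom must lie within a bag, and the bags containing any given logical variable must form a nonempty subtree.

**Definition 3** *The width of a rule program is the least $w\ge1$ such that every name has arity at most w+1 and every rule has a tree decomposition with bags of size at most w+1.*

The width places no bound on v, so the ground program can be far larger than $n^{w+1}$. In running times the rules are fixed and every name occurs in some rule. Looking up a function and operating on $O(\log n)$-bit integers have unit cost.

## 3 Lifting Programs of Bounded Width

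We first treat general rule programs, and then specialize to Ising models and to MLNs.

### 3.1 Lifting Width-w Programs by w-WL

**Definition 4** *A partition of the ground atoms together with a partition of the groundings is regular if the following hold.*

- **(R1)** *Atoms in one class have the same name and atomic type.*
- **(R2)** *The groundings in a class Σ belong to one rule, and for each j their j-th atoms lie in one class $\Sigma_j$.*
- **(R3)** *Every atom of $\Sigma_j$ is the j-th atom of exactly $|\Sigma|/|\Sigma_j|$ members of Σ.*

*Its size L is the total number of classes.*

Private variables and rows inherit classes from their groundings. The *lifted program* has one variable for each class of variables and one row for each class of rows. Suppose the groundings in Σ add the function f to a row in class I. Then Σ adds $\frac{|\Sigma|}{|I|}f(y_\Sigma)$ to the lifted row I, where $y_\Sigma$ lists the lifted variables of Σ. A semidefinite block becomes the constraint $M(y)\succeq0$, which includes symmetry. The matrix is indexed by the classes of the block's variables:

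$$M(y)_{J,J'}=\sum_{\Sigma:\ \Sigma_3=J,\ \Sigma_2=J'}|\Sigma|\,y_{\Sigma_1}. \tag{2}$$

Here Σ ranges over the classes of the block's triangle rules. In total the lifted program has O(L) terms.

We call the lifted program *equivalent* to the ground program if both of the following hold.

- **(A)** Copying a feasible y to all members of each class gives a feasible ground solution of the same value.
- **(B)** Averaging a feasible ground solution over each class gives a feasible y of no larger value.

In particular, optima are mapped to optima in both directions. Lemma 5 in the appendix shows that every regular partition has this property. What remains is to find such a partition, and its class sizes, without visiting the groundings.

**Theorem 1** *Every rule program of width w has, on every colored graph, a regular partition in which $p(\mathbf u)$ and $p(\mathbf u')$ share a class exactly when $\chi_w(\mathbf u)=\chi_w(\mathbf u')$. Its lifted program is equivalent to the ground program. It can be computed deterministically in time*

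$$O(n^{w+1}\log n+L),$$

*where L is the size of the partition. For $k\ge2$, every k-local LP is a rule program of width at most k−1.*

**Proof** See Appendix (A). □

> **Algorithm 1: Lifted solver for programs of width w**
> 1. Compute $\chi_w$ and the sizes of its color classes.
> 2. For each rule, list the colorings of its bags that agree on the intersections of adjacent bags.
> 3. Weight each of them by Eq. 4 and add its terms to the lifted program.
> 4. Solve the lifted program. Each ground variable takes the value of its class.

On a k-local LP, Algorithm 1 never uses more variables than the method of [13], because k-WL refines $\chi_{k-1}$. Color passing on the ground factor graph may compress further, since it finds the coarsest regular partition. This partition can also be reached without grounding. For a rule ρ, define the *counting polynomial*

$$Z_\rho(z)=\sum_{h}\ \prod_{j=1}^m z_{j,h_j},$$

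where h ranges over the groundings of ρ. Say that a program has *counting cost* S if it has O(S) ground atoms and division-free arithmetic circuits for all $Z_\rho$ can be built in time O(S). The circuits may use constants from a fixed finite set of rationals.

**Theorem 2** *Every rule program has a coarsest regular partition. If its size is $L^\ast$ and the counting cost is S, a randomized algorithm computes its lifted program in time $O(L^\ast S\operatorname{polylog}n)$, with error probability at most 1/n. With ω = 2.38, one may take*

1. *$S=n^{w+1}$ for programs of width w;*
2. *$S=n^{v-(3-\omega)\lfloor v/3\rfloor}$ if all names have arity at most two and all rules have at most v logical variables, where $v\ge2$.*

**Proof** See Appendix (B). □

For an LP, every regular partition is equitable in the sense of [5], as noted in Appendix (A). The reduction of [5] can therefore be carried out on the output of either theorem, at a cost that depends only on the size of that output. So we lose no compression relative to ground color refinement.

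### 3.2 Lifting the Sherali-Adams and Lasserre Hierarchies

For the standard hierarchies, the width is exactly the dimension that lifting needs.

**Theorem 3** *Let K = s+3t. The relaxation MAP(s,t) is a rule program of width K−1, so it is lifted by (K−1)-WL. If $K\ge3$, there is an Ising model with $K2^{K-1}$ variables on which no optimum has its $\mu_i$ and $\mu_{ij}$ constant on the classes of $\chi_{K-2}$. Both statements also hold for the K-cluster LP.*

**Proof** See Appendix (C). □

Level k of Sherali-Adams thus has lifting dimension exactly k, and level t of Lasserre has lifting dimension exactly 3t−1. The lower bound ties only the unary and pairwise pseudomarginals, so it does not depend on how the higher moments are represented.

The k-cluster LP uses only names of arity at most two. Theorem 2 therefore lifts it in time $O(L^\ast n^{k-0.62\lfloor k/3\rfloor}\operatorname{polylog}n)$. When $L^\ast$ is small, this is polynomially less than the size of the LP. For the full Sherali-Adams LP at level $k\ge3$ we obtain no such gain. There our time bound improves on [13] by a factor of n and matches that of [5].

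### 3.3 Lifting MAP-LPs for Relational Models

Consider an MLN [26] with unary and binary predicates and without constants in its clauses. The evidence is arbitrary. It defines a colored graph on the domain, in which the color of a pair records what has been observed about it.

The MAP-LP has a variable for each ground atom, which is fixed if the atom is observed. Every substitution into a clause has a private distribution on the truth values of the clause's literals. Its marginals must agree with the atom variables. The objective is the expected total weight. The *graph of a clause* joins two logical variables when they occur in a common literal.

**Theorem 4** *If all clause graphs have treewidth at most w, where $w\ge1$, then the MAP-LP is lifted by w-WL on the evidence, in time $O(n^{w+1}\log n+L)$. Conversely, let H be any connected graph of treewidth $w\ge2$. There is an MLN consisting of a unit clause and one clause with graph H, and there is evidence for it, such that no optimum is constant on the classes of $\chi_{w-1}$.*

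**Proof** See Appendix (D). □

For example, the chain rule

$$\mathtt{r}_1(X_1,X_2)\wedge\dots\wedge\mathtt{r}_{v-1}(X_{v-1},X_v)\Rightarrow\mathtt{r}(X_1,X_v)$$

has a cycle as its graph. So 2-WL lifts it for every v, whereas [13] calls for (v+1)-WL.

## 4 Worked Illustration

We give two examples that can be checked by hand. We have not run experiments.

The first shows the effect of width. Take the clause

$$\mathtt{sm}(X_1)\wedge\mathtt{fr}(X_1,X_2)\wedge\dots\wedge\mathtt{fr}(X_5,X_6)\Rightarrow\mathtt{sm}(X_6).$$

Let $\mathtt{fr}$ be observed true on the edges of a d-regular graph with $1\le d\le n-2$, and let all other atoms be unobserved. The width is one. The coloring $\chi_1$ has one vertex color and three pair colors: equal, adjacent and other.

Algorithm 1 replaces the $n^6$ ground clauses by $3^5=243$ classes, in time $O(n^2\log n)$. A class with j adjacent steps and l other steps has size $nd^j(n-1-d)^l$. In contrast, 7-WL detects distances. If the evidence is a cycle, the partition of [13] therefore has at least $\lfloor n/2\rfloor^5$ classes of ground clauses.

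The second example is the smallest case of Theorem 3. On the disjoint union of two triangles and a hexagon, maximize $\sum_u\mu_u-\sum_{uv\in E}\mu_{uv}$ over MAP(3,0). Each triangle contributes 1 and the hexagon contributes 3, so the optimum is 5. Under 1-WL, all vertices get one value μ and all edges get one value μ′. The triangles force $3\mu-3\mu'\le1$, so the tied objective $12(\mu-\mu')$ is at most 4.

## 5 Conclusions

The WL dimension needed for exact lifting is governed by the treewidth of the generating rules. The lifted program can be written down at the cost of that WL computation plus its own size, and the dimension is optimal for the usual MAP hierarchies and for every connected clause graph.

Like all exact lifting, the method helps only when there is redundancy, since L can be as large as the ground program. Our bounds are also stated in terms of the domain size. On very sparse closed-world evidence, grounding only the unsatisfied clauses may be cheaper. We leave open whether the full Sherali-Adams LP can be lifted in time polynomial in n and L with an exponent independent of the level.

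## 6 Appendix

### (A) Proof of Theorem 1

We start with an averaging argument in the manner of [4, 5]. The semidefinite part uses the regular ∗-representation of de Klerk, Pasechnik and Schrijver [27].

**Lemma 5** *The lifted program of any regular partition is equivalent to the ground program.*

**Proof** By (R1) and (R2), all groundings in a class Σ use the same functions. Write $x_h$ for the values of the variables of a grounding h.

Suppose x is copied from y. Then $x_h=y_\Sigma$ for all $h\in\Sigma$. By (R3), every ground row in a class I equals the lifted row I.

Conversely, let y consist of the class averages of an arbitrary x. By (R3), the average of $x_h$ over $h\in\Sigma$ is $y_\Sigma$. Jensen's inequality gives $\sum_{h\in\Sigma}f(x_h)\ge|\Sigma|f(y_\Sigma)$. Hence the lifted row I is at most the average of the ground rows in I. This proves (A) and (B) for the rows and the objective.

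Now view a semidefinite block as one block-diagonal matrix Y indexed by $V^s\times V^{\le t}$. Let $E_J$ be the indicator matrix of the class J, and let $\mathcal A$ be the span of the $E_J$. This space has three properties.

- It contains the identity, by (R1).
- It is closed under transposition. The groundings of a transposition rule correspond bijectively to the atoms in either position, so (R2) and (R3) make the transpose of a class a class.
- It is closed under products. The entry of $E_JE_{J'}$ at an atom α counts the triangle groundings whose atoms lie in J, in J′ and at α. By (R2) and (R3), this count depends only on the class of α.

For any matrix Y put $M(Y)_{J,J'}=\operatorname{tr}(E_J^TYE_{J'})$. For $Y\in\mathcal A$ this is Eq. 2. If $Y\succeq0$, then $M(Y)\succeq0$. Averaging is the orthogonal projection onto $\mathcal A$, and $M(Y)_{J,J'}$ is the inner product of Y with $E_JE_{J'}^T\in\mathcal A$. So averaging does not change M(Y), which gives (B).

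For (A), let $Y\in\mathcal A$ and $M(Y)\succeq0$. The map M is injective on $\mathcal A$ because $\mathcal A$ contains the identity. As $M(Y^T)=M(Y)^T$, the matrix Y is symmetric. The projector Q onto its negative eigenspaces is a polynomial in Y, so it lies in $\mathcal A$. Hence $\operatorname{tr}(Q^TYQ)\ge0$, which forces Q = 0. □

For an LP, Jensen's inequality is an equality. The first part of the proof then shows that every block of the constraint matrix has constant row sums and constant column sums, and that b and c are constant on classes. This is equitability. By induction, every partition that arises in ground color refinement consists of unions of our classes, so that algorithm can be run on the classes.

**The partition.** We identify a color c of $\chi_w$ with its set of tuples. For every index map π as in (W2),

$$\mathbf u\mapsto\mathbf u\circ\pi\ \text{ maps } c \text{ onto one color, with fibers of equal size.} \tag{3}$$

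Indeed, π is a composition of permutations, deletions of the last entry and duplications of an entry, with all lengths at most w+1. Permutations and duplications give bijections between colors, by (W1) and (W2). Deletions are covered by (W2) and (W3).

Fix for each rule a tree decomposition with ordered bags $B_1,\dots,B_r$ of size at most w+1. Classify a grounding h by its rule and the list of colors $c_i=\chi_w(h(B_i))$. Call a list *compatible* if the colors of adjacent bags restrict to the same color on their intersection. Every list that occurs is compatible.

Root the tree at any bag and number the bags so that parents come first. Let $D_i$ be the intersection of $B_i$ with its parent. This is also its intersection with the union of all earlier bags. Take a compatible list, and let $d_i$ be the restriction of $c_i$ to $D_i$. Suppose h is defined on the earlier bags and has the required colors there. Then $h(D_i)\in d_i$, and by Eq. 3 there are exactly $|c_i|/|d_i|$ extensions to $B_i$ with color $c_i$. So every tuple in $c_1$ extends to the same positive number of groundings in the class, and

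$$|\Sigma|=|c_1|\prod_{i=2}^r\frac{|c_i|}{|d_i|}. \tag{4}$$

This is the familiar dynamic program for counting homomorphisms (cf. [18]), applied to one list of colors at a time.

Property (R1) follows from (W1). For (R2) and (R3), root the tree at a bag that contains the j-th atom. The class Σ covers $c_1$ uniformly, and by Eq. 3 the color $c_1$ covers one class of atoms uniformly. The partition is therefore regular, and Lemma 5 gives equivalence.

**Running time.** After computing $\chi_w$, store for each color its size, a representative and its restrictions. Group the colors by their restrictions. This takes time $O(n^{w+1}\log n)$. Then enumerate the compatible lists by depth-first search along $B_1,\dots,B_r$. Every color on $D_i$ is the restriction of some color on $B_i$, so the search has no dead ends. Each class, with its size and its terms, is produced in constant time.

**Local LPs.** Take a basic k-local LP. For every partition of the 2k positions of $\mathbf{uv}$ into at most k blocks, create a rule with one logical variable per block. Its atoms are the row $\mathbf u$, the variable $\mathbf v$, and a test on all its logical variables. An injective grounding adds $A_{\mathbf{uv}}x_{\mathbf v}$ to its row, and any other grounding adds zero. The test determines both injectivity and the coefficient, and every nonzero entry is generated exactly once.

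Two further rules with k logical variables add the terms $-b_{\mathbf u}$ and $c_{\mathbf v}x_{\mathbf v}$. A union only needs more row names. Each rule fits into one bag of size at most k, so the width is at most k−1. □

### (B) Proof of Theorem 2

**Color passing.** Given a partition of the atoms, the *signature* of a grounding is its rule together with the classes of its atoms. Let $N(\sigma,j,\alpha)$ be the number of groundings with signature σ whose j-th atom is α. Start from the partition by name and atomic type. In each round, separate two atoms if any of their counts N differ.

When no class splits, the atom classes and the signatures form a regular partition. Every regular partition refines it. Indeed, suppose a regular partition refines the current atom classes. By (R2) its grounding classes refine the signatures, and by (R3) the counts N are constant on its atom classes. So it also refines the next partition. The result is therefore the coarsest regular partition, and it is reached within $L^\ast$ rounds.

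**Simulating a round.** We compare the counts by random evaluation, a device also used for matrix algebras in [9]. Let A be the number of ground atoms, and let m and v bound the numbers of atoms and logical variables in a rule. Choose a prime $q=n^{O(1)}$ that exceeds $n^v$, $mnA^3$ and the denominators of the circuit constants.

For every position i and current class J, draw an independent uniform $r_{i,J}\in\mathbb F_q$. Set $z_{i,\beta}=r_{i,J}$ for $\beta\in J$. At this point, for $\alpha\in J$,

$$\frac{\partial Z_\rho}{\partial z_{j,\alpha}}=\sum_{\sigma:\ \sigma_j=J}N(\sigma,j,\alpha)\prod_{i\ne j}r_{i,\sigma_i},$$

where σ ranges over the signatures of ρ. By the Baur-Strassen theorem [28], all first partial derivatives of a circuit can be evaluated at a constant multiple of its cost. We split the classes by sorting these values, in time $O(S\log n)$.

Atoms with equal counts are never separated. Suppose two atoms of J have different counts. Distinct signatures in the sum give distinct monomials, and all counts are less than q. So for some ρ and j, the two derivatives differ by a nonzero polynomial of degree less than m. By the Schwartz-Zippel lemma it vanishes with probability at most m/q. A union bound over at most A rounds and $A^2$ pairs bounds the total error by 1/n.

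**Listing the signatures.** Suppose that a prefix $J_1,\dots,J_{j-1}$ of a signature occurs. For $i<j$, set $z_{i,\cdot}$ to the indicator of $J_i$, and set all other inputs to one. Summing $\partial Z_\rho/\partial z_{j,\alpha}$ over $\alpha\in J$ counts the groundings with prefix $J_1,\dots,J_{j-1},J$. The count is exact because $q>n^v$. One gradient evaluation thus finds all extensions of the prefix and their sizes. There are $O(L^\ast)$ prefixes, so the lifted program is obtained in further time $O(L^\ast S)$.

**Circuits.** Summing out the logical variables along a tree decomposition gives the first bound. The second follows the clique algorithm of Nešetřil and Poljak [29]. Enumerate the values of $v\bmod3$ logical variables, and split the others into three groups of size $\lfloor v/3\rfloor$. Every atom meets at most two groups. Assign its factor to a pair of groups that covers it. The remaining sum is the trace of a product of three matrices of order $n^{\lfloor v/3\rfloor}$, each entry of which is a product of O(1) inputs. Recursion on a fixed rational bilinear algorithm multiplies such matrices in $O(n^{\omega\lfloor v/3\rfloor})$ operations [30]. The resulting exponent is increasing in v, so it also covers shorter rules. □

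### (C) Proof of Theorem 3

**Upper bound.** Use variables $\mu_{\mathbf u}$ for tuples of length at most s+2t, and equate those whose tuples have the same set of entries. For each of the $2^s$ sign patterns of s literals, take a block of shape (s,t). Equate $Y(\mathbf a,\mathbf b,\mathbf c)$ with the linearization of $\ell_{\mathbf a}\prod_ix_{b_i}\prod_ix_{c_i}$, where $\ell_{\mathbf a}$ is the product of those literals on $\mathbf a$. Shorter products of literals are sums of such products, so this expresses Eq. 1.

These equations and the objective need rules with at most s+2t logical variables. The triangle rules have at most s+3t, and in the largest one any two logical variables share an atom. So the width is K−1. For the cluster LP, use a rule with K logical variables, all unary and pairwise atoms, and a private distribution. Its constraints are imposed when the grounding is injective, which the pairwise atoms detect.

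**The parity graphs.** The lower bounds use the construction of Cai, Fürer and Immerman [23]. Its link to treewidth is due to Dawar and Richerby [31]. We prove the version we need.

Let H be a connected graph, and let δ(i) be the set of edges at i. For $\gamma\in\mathbb F_2^{V(H)}$, form a colored graph whose vertices are the pairs (i,a) with $a\in\mathbb F_2^{\delta(i)}$ and $\sum_ea_e=\gamma_i$. The vertices with first entry i form *fiber* i. The color of the pair ((i,a),(j,b)) records i, j and the values $a_e+b_e$ for $e\in\delta(i)\cap\delta(j)$.

Let $G_0$ be this graph for γ = 0. Let $G_1$ be this graph for $\gamma=\mathbf 1_{i_0}$, the indicator of one vertex. Let G be their disjoint union, with a separate color for pairs that meet both parts.

Two distinct vertices of one part *conflict* if they lie in the same fiber, or if their fibers share an edge on which they disagree. In $G_0$ the vertices (i,0) are free of conflicts. In $G_1$ no choice of one vertex per fiber is free of conflicts, since summing the parities would give 0 = 1.

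**Lemma 6** *Let $d\ge1$ and let H have treewidth at least d+1. Then there are bijections from the vertices of $G_0$ to those of $G_1$, and from the ordered pairs of $G_0$ to those of $G_1$, that preserve the coloring $\chi_d$ of G.*

**Proof** By Seymour and Thomas [32], one can assign to every $Z\subseteq V(H)$ with $|Z|\le d+1$ a component β(Z) of H−Z, in such a way that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.

For $f\in\mathbb F_2^{E(H)}$, let $\partial f$ be its vector of degree parities. Call f *good for* Z if $\partial f=\mathbf 1_{i_0}+\mathbf 1_j$ for some $j\in\beta(Z)$. In that case, for $i\in Z$, let $\varphi_f$ send (i,a) in either part to $(i,a+f|_{\delta(i)})$ in the other part. This map is a bijection on the fibers over Z and preserves pair colors.

Put $\mathbf u\sim\varphi_f(\mathbf u)$ whenever f is good for the set Z of fibers met by $\mathbf u$. This relation preserves atomic types. It is closed under deletion because β is monotone.

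Now let $|\mathbf u|\le d$. For each $i\in V(H)$, take a path inside β(Z) from j to $\beta(Z\cup\{i\})$, and add it to f. The result $f_i$ is good for $Z\cup\{i\}$ and agrees with f on all edges at Z. Applying $\varphi_{f_i}$ to the fibers over i, for every i, gives the bijection required in (W4). It exchanges the two parts. The empty tuple is related to itself through f = 0. Extending it once and then twice gives the two bijections. □

Take H to be the complete graph on K vertices, which has treewidth K−1, and take d = K−2. Each fiber has $N=2^{K-2}$ vertices. Our objectives have no terms between the parts, and their coefficients depend only on the colors of G. The coloring $\chi_{K-2}$ of the Ising model is therefore no finer than that of G. Call a solution *tied* if its $\mu_i$ and $\mu_{ij}$ are constant on the classes of this coloring. By Lemma 6, a tied solution has the same objective value on both parts.

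We also use two immediate facts. A feasible solution restricts to a feasible solution on each part. An integral assignment on $G_0$ and a feasible solution on $G_1$ combine into a feasible solution on G.

**Lower bound for t = 0.** Call two vertices of one part adjacent if they are distinct and do not conflict. Maximize $\sum_ux_u-\sum_{uv\text{ adjacent}}x_ux_v$.

On $G_0$, choose f uniformly subject to $\partial f=0$. The set $Q=\{(i,f|_{\delta(i)})\}$ is a K-clique. It contains any given vertex with probability 1/N, because the triangles through i generate all even vectors on δ(i). The inequality $\sum_{u\in Q}x_u-\sum_{uv\subseteq Q}x_ux_v\le1$ holds for all 0/1 values, so it holds in both LPs. Average it over Q, and use $\mu_{uv}\ge0$ and $\Pr[u,v\in Q]\le1/N$. This shows that the value on $G_0$ is at most N. The indicator of one fiber attains N.

On $G_1$, let $p=\bigl(K-\tfrac1{K-1}\bigr)^{-1}$. Put $\mu_u=p$, and put $\mu_{uv}=p/(K-1)$ for distinct nonadjacent u and v. Set all other nonconstant moments to zero. On a set T of K vertices, the assignments get the following probabilities.

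- An assignment with three or more ones has probability zero.
- The assignment with ones exactly at u and v has probability $\mu_{uv}\ge0$.
- The assignment with a single one at u has probability $p-\sum_{v\in T\setminus\{u\}}\mu_{uv}\ge0$.
- The zero assignment has probability at least $1-Kp+p/(K-1)=0$, because T is not a clique.

So this solution is feasible for both LPs, and its value is KNp > N. The optimum on G therefore exceeds 2N, while a tied solution has value at most 2N. The bound on $G_0$ used only clusters that are cliques, so the argument also covers the variant in [13], which is generated from edge constraints.

**Lower bound for t ≥ 1.** On each part, consider the affine forms

$$1-\sum_ax_{(i,a)}\qquad\text{and}\qquad\sum_{a:\,a_e=\epsilon}x_{(i,a)}-\sum_{b:\,b_e=\epsilon}x_{(j,b)},$$

for all vertices i, all edges e = ij and all $\epsilon\in\mathbb F_2$. Let Φ be the sum of their squares. Its constant term is K, and every variable has coefficient K−2. A pair (i,a), (i,a′) has coefficient $2+2|\{e:a_e=a'_e\}|$. A pair from different fibers has coefficient 0 if it conflicts and −2 otherwise. So the coefficients depend only on colors. The Ising objective is −Φ, summed over both parts, with the constant dropped.

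On $G_0$, the vertices (i,0) give Φ = 0. We show below that every feasible $\tilde E$ on $G_1$ has $\tilde E[\Phi]>0$. By Eq. 1 and Cauchy-Schwarz all moments lie in [−1,1], so the minimum η on $G_1$ is attained and is positive. The minimum on G is then η, while a tied solution has value at least 2η. This proves the theorem.

Suppose, then, that $\tilde E[\Phi]=0$ on $G_1$. Since $t\ge1$, each form λ satisfies $\tilde E[\lambda^2]=0$. For a monomial ℓ of degree at most s, put $\langle q,q'\rangle_\ell=\tilde E[\ell qq']$ on polynomials of degree at most t. This form is positive semidefinite, so a vector of norm zero is orthogonal to every vector.

*Step 1: $\tilde E[\lambda r]=0$ whenever $\deg r\le s+2t-1$.*

The value $\tilde E[\lambda^2]=0$ is the sum of the nonnegative terms $\tilde E[\ell'\lambda^2]$, where ℓ′ ranges over the sign patterns on the variables of ℓ. Hence $\langle\lambda,\lambda\rangle_\ell=0$. This proves the claim for $\deg r\le s+t$.

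Next let r be a monomial of degree at most t−1. Then $\langle\lambda r,\lambda r\rangle_\ell=\tilde E[\lambda\cdot\ell\lambda r]=0$ by the case just proved. So $\tilde E[\lambda\,\ell rq]=0$ for all q of degree at most t. Every monomial of degree at most s+2t−1 has the form $\ell rq$, and the claim follows. In particular,

$$\sum_a\tilde E[r\,x_{(i,a)}]=\tilde E[r]\qquad\text{for }\deg r\le s+2t-1. \tag{5}$$

*Step 2: $\tilde E$ vanishes on every monomial of degree at most s+2t that contains a conflict.*

Let u = (i,a). Eq. 5 with $r=x_u$ gives $\sum_{a'\ne a}\tilde E[x_ux_{(i,a')}]=0$. If K = 3, this sum has a single term. If $K\ge4$, then $s+t\ge2$. Any product of at most s+t literals has the form $\ell q^2$ of Eq. 1, so every term is nonnegative. In both cases every term is zero.

Now multiply the form for e = ij and $\epsilon\ne a_e$ by $x_u$. Step 1 gives $\sum_{b:\,b_e\ne a_e}\tilde E[x_ux_{(j,b)}]=0$, and every term is zero for the same reason. So $\tilde E[x_ux_v]=0$ for all conflicting u and v.

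For K = 3 the degree is at most two, and we are done. Otherwise write the given monomial as $\ell qq'$, with monomial factors of degrees at most s, t and t, such that $x_ux_v$ divides ℓq. The functional $\tilde E$ is a true distribution on any s+t variables. Hence $\langle q,q\rangle_\ell=\tilde E[\ell q]\le\tilde E[x_ux_v]=0$, and so $\tilde E[\ell qq']=0$.

*Step 3: the contradiction.*

Split V(H) into sets T, A, B, C of sizes s, t, t, t. A *choice* a on a set U selects one vertex in each fiber of U. Write $x_a$ for the product of the selected variables. For U′ disjoint from U, write a(U,U′) for the sum of the values that a gives to the edges between U and U′.

By Eq. 5, the values $\tilde E[x_\alpha]$ for the choices α on T sum to one. Fix α with $\tilde E[x_\alpha]>0$. By Step 2 it is free of conflicts. Put $\langle q,q'\rangle=\tilde E[x_\alpha qq']/\tilde E[x_\alpha]$. For distinct $U,U'\in\{A,B,C\}$, define the polynomial of degree t

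$$q_{UU'}=\sum_{a\text{ on }U}(-1)^{a(U,U')}x_a .$$

Let U″ be the third of these sets. By Step 2, only choices that are jointly free of conflicts with α contribute to the inner products below. By Eq. 5, their normalized weights sum to one. Such a choice on $U\cup U'$ gives each edge between U and U′ the same value from both ends. For such a choice on U, summing the parities over U gives

$$a(U,U')+a(U,U'')=\gamma(U)+\alpha(T,U),$$

where $\gamma(U)=\sum_{i\in U}\gamma_i$. Therefore

$$\langle q_{UU'},q_{UU'}\rangle=\langle q_{UU'},q_{U'U}\rangle=1,\qquad\langle q_{UU'},q_{UU''}\rangle=\sigma_U:=(-1)^{\gamma(U)+\alpha(T,U)}.$$

Unit vectors with inner product ±1 are equal up to that sign, modulo vectors of norm zero. Thus

$$q_{AB}=q_{BA}=\sigma_Bq_{BC}=\sigma_Bq_{CB}=\sigma_B\sigma_Cq_{CA}=\sigma_B\sigma_Cq_{AC}=\sigma_A\sigma_B\sigma_Cq_{AB}.$$

Since α is free of conflicts, $\alpha(T,A)+\alpha(T,B)+\alpha(T,C)=\gamma(T)$. Hence $\sigma_A\sigma_B\sigma_C=(-1)^{\gamma(V(H))}=-1$. So the unit vector $q_{AB}$ equals its own negative, which is impossible. □

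### (D) Proof of Theorem 4

Each clause is a rule whose atoms are the atoms of its literals and the objective. Its distribution and its marginal constraints are private. One further rule for each predicate enforces the evidence, which is visible in the atomic type. The width is at most w, and Theorem 1 applies.

For the converse, let $V(H)=\{1,\dots,v\}$. Take as the domain the graph $G=G_0\sqcup G_1$ built from H in Appendix (C). For each edge ij of H, observe $\mathtt e_{ij}(u,u')$ to be true if u and u′ lie in fibers i and j of the same part and do not conflict. Observe it to be false otherwise. Leave a unary predicate $\mathtt q$ unobserved. The two clauses, with their weights, are

$$2:\ \bigwedge_{ij\in E(H)}\mathtt e_{ij}(X_i,X_j)\Rightarrow\mathtt q(X_1),\qquad\qquad 1:\ \neg\mathtt q(X).$$

Let N(u) be the number of substitutions with $X_1=u$ that make the body true. Up to a constant, the LP maximizes $\sum_u(2N(u)-1)\mu_{\mathtt q(u)}$ over $\mu_{\mathtt q(u)}\in[0,1]$.

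Since H is connected, a substitution with a true body selects one vertex per fiber, all in one part and without conflicts. So N vanishes on $G_1$, while $N(u_0)\ge1$ for the vertex $u_0=(1,0)$ of $G_0$. Every optimum therefore has $\mu_{\mathtt q(u_0)}=1$, and $\mu_{\mathtt q(u)}=0$ throughout $G_1$.

The evidence is a function of the colors of G. By Lemma 6 with d = w−1, the vertex $u_0$ has the same $\chi_{w-1}$ color as some vertex of $G_1$. Hence no optimum is constant on the color classes. □
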